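# Sharing one partition across temperatures in modular simulated tempering

Claude

*Autonomous unpublished manuscript*

## Abstract

Modular simulated tempering runs a constrained Markov chain for each compartment of a partition at each temperature, and it uses the same partition throughout. We ask how many compartments are needed for all of these chains to mix rapidly, and show that the number of modes does not determine the answer. For random walk Metropolis on confining, nondegenerate analytic potentials in fixed dimension, with concentration parameter $N$, we bound the best relaxation time by means of a length $\Lambda$ carried by the saddle points of negative heat capacity. When these saddles form a single branch that separates two wells, the best log relaxation time with $L$ compartments is asymptotic to $N\Lambda^2/(8L^2)$ for $1\ll L\ll\sqrt{N/\log N}$. In growing dimension, we construct a bimodal example on which ordinary simulated tempering is fast but exponentially many compartments are needed. Finally, we consider isotropic Gaussian mixtures with a uniform base distribution on a ball. For two separated, equally weighted components with a fixed scale ratio above one, the gradient-flow basin of the narrow mode has a first-order phase transition, near which constrained Hamiltonian Monte Carlo is exponentially slow. In contrast, for $m$ components in dimension at least $m+2$, the cells defined by comparing component densities satisfy a Poincaré inequality uniformly in temperature.

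## 1 Introduction

Markov chain Monte Carlo (MCMC) for a multimodal target must explore each mode and also weigh the modes against each other. The modular simulated tempering (ST) algorithm of Park (2026) separates these tasks. It cuts the space into compartments $A_1,\dots,A_L$, runs one chain for each compartment and temperature, and rejects every move that leaves the compartment. The attempted exits determine the compartment probabilities through an eigenvector equation.

The method requires every constrained chain to mix. Park recommends one compartment per mode, namely its basin under the gradient flow of the log target density. This partition is designed at the target temperature and then reused at all the others. However, the barrier between two modes can move as the temperature changes, and it may then pass through the interior of a compartment. We study the cost of this effect, with the partition allowed to be any measurable one.

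Our results are the following.

1. In fixed dimension, under Assumption 1 below, $O(\sqrt{N/\log N})$ compartments always give polynomial relaxation times, and boundedly many suffice if $\Lambda=0$. Under Assumption 2, which asks for a moving barrier of negative heat capacity, the order $\sqrt{N/\log N}$ is necessary. For a single such barrier we obtain the exact leading constant in the log relaxation time (Section 3).
2. In growing dimension, the number of compartments can be exponential even though two suffice at each individual temperature and ordinary ST relaxes in linear time (Section 4).
3. For a truncated mixture of two Gaussians with unequal scales, we locate the temperature at which the gradient-flow partition fails. We also prove that the density-comparison partition has no such failure for truncated isotropic mixtures of sufficiently high dimension (Section 5).

The proofs are collected in the supplementary material after Section 6.

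## 2 Constrained chains along a tempering path

Let $q$ be a base density and $\gamma$ an unnormalized target density on $\mathcal X$. For $\beta\in[0,1]$, let $\pi_\beta\propto q^{1-\beta}\gamma^\beta$, and let $M_\beta$ be a kernel reversible with respect to $\pi_\beta$. The chain constrained to $A$ draws from $M_\beta$ and stays in place when the draw falls outside $A$. Its relaxation time, the reciprocal of its spectral gap, is

$$
T_\beta(A)=\sup_f\frac{\min_c\int_A(f-c)^2\,d\pi_\beta}{\mathcal E_{\beta,A}(f)},\qquad
\mathcal E_{\beta,A}(f)=\frac12\int_{A\times A}\{f(x)-f(y)\}^2\,\pi_\beta(dx)M_\beta(dy;x).
$$

The normalization of $\pi_\beta$ cancels in this ratio. Taking $f=\mathbf 1_W$ for $W\subset A$ gives

$$
T_\beta(A)\ \ge\ \frac{\min\{\pi_\beta(W),\pi_\beta(A\setminus W)\}}{2\int_W M_\beta(A\setminus W;x)\,\pi_\beta(dx)}. \tag{1}
$$

We call the integral in the denominator the flux out of $W$. Our main object is

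$$
T(L)=\inf\ \sup_{\beta\in[0,1]}\ \max_i T_\beta(A_i),
$$

where the infimum is over measurable partitions into at most $L$ compartments of positive probability. The compartment weights of modular ST play no role here, since they cancel from every Metropolis ratio within a compartment.

### 2.1 Comparison with other analyses of tempering

A partition shared by all temperatures is a hypothesis of the rapid mixing theorem of Woodard et al. (2009a) and of its refinement by Lee and Shen (2023). Those bounds take the number of compartments and the smallest constrained gap as inputs. We study which values of these inputs are attainable.

For a single chain, Oveis Gharan and Trevisan (2014) construct good partitions from a higher eigenvalue, and Menz and Schlichting (2014) prove low-temperature Poincaré inequalities on suitably modified basins. Ge et al. (2017) apply the former result separately at each temperature. Other analyses, such as that of Zhou (2025), use overlapping mixture components. These approaches do not produce a shared partition, and we know of no earlier lower bound that covers all shared partitions.

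Bhatnagar and Randall (2016) and Woodard et al. (2009b) prove slow mixing of unconstrained tempering, caused respectively by a first-order transition and by unequal scales. Kim et al. (2010) handle first-order transitions by placing modified ensembles along the range of negative heat capacity, which is close in spirit to our construction. The quantity $\Lambda$ adapts thermodynamic length (see Crooks, 2007) to saddle points.

## 3 Number of compartments in fixed dimension

Let $\mathcal X$ be a closed ball centered at the origin of $\mathbb R^d$, with $d$ fixed. Take $q\propto e^{-NV_0}$ and $\gamma=e^{-NV_1}$, so that

$$
\pi_\beta\propto e^{-NV_\beta},\qquad V_\beta=V_0+\beta H,\qquad H=V_1-V_0.
$$

The term $V_0$ may describe a concentrated base distribution, or the entropy of coordinates that have been integrated out. Let $M_\beta$ be the Metropolis kernel whose proposal is uniform on the ball of radius $N^{-1/2}$ around the current state.

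**Assumption 1.** The functions $V_0$ and $V_1$ are real analytic near $\mathcal X$. On $\partial\mathcal X$, both $x\cdot\nabla V_0$ and $x\cdot\nabla V_1$ are positive. For all but finitely many $\beta\in[0,1]$, every critical point of $V_\beta$ is nondegenerate.

A nondegenerate critical point $z$ of $V_\beta$ moves smoothly with $\beta$, and its energy $H(z)$ changes at the rate

$$
g(z,\beta)=-\nabla H(z)^\top\{\nabla^2V_\beta(z)\}^{-1}\nabla H(z).
$$

At a local minimum $g\le0$, so cooling lowers the energy. We call $z$ an *anomalous saddle* if its Hessian has exactly one negative eigenvalue and $g>0$. In physical terms, such a saddle has negative heat capacity. Define

$$
\Lambda=\int_0^1\ \sum_{z\text{ anomalous saddle of }V_\beta}\sqrt{g(z,\beta)}\ d\beta .
$$

Near a saddle $z$ with one negative eigenvalue, the set $\{V_\beta<V_\beta(z)\}$ has two local components. The saddle is *separating* if they belong to different connected components of that set in $\mathcal X$.

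**Assumption 2.** There are a nonempty open interval $I\subset[0,1]$ and a $C^1$ curve $z(\beta)$, $\beta\in I$, such that each $z(\beta)$ is a separating anomalous saddle of $V_\beta$. We write $\Lambda_*=\int_I\sqrt{g(z(\beta),\beta)}\,d\beta$.

**Proposition 1.** *Under Assumption 1, $\Lambda$ is finite and there is a constant $C$ with the following property. For every $\epsilon\in(0,1)$ there is $L_0$ such that, for all $N\ge16$ and $L\ge L_0$:*

*(a) We have*
$$\log T(L)\le(1+\epsilon)\frac{N\Lambda^2}{8L^2}+C\log(NL).$$

*(b) If Assumption 2 also holds, then*
$$\log T(L)\ge(1-\epsilon)\frac{N\Lambda_*^2}{8L^2}-C\log(NL).$$
*This remains true if $\beta$ is restricted to a ladder that meets every subinterval of $[0,1]$ of length $\kappa/L$, where $\kappa>0$ does not depend on $N$ or $L$.*

*(c) For each single $\beta$, some partition into at most $C$ compartments has $\max_iT_\beta(A_i)\le N^C$.*

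Since $T(L)$ is nonincreasing in $L$, the following is immediate.

**Corollary 1.** *Suppose that Assumption 1 holds, and let $N\to\infty$.*

*(i) If $\Lambda=0$, then $T(L)$ is polynomially bounded in $N$ for some fixed $L$.*

*(ii) Under Assumption 2, $T(L)$ grows at least exponentially in $N$ for every fixed $L$. For each sufficiently large $a$, the least $L$ with $T(L)\le N^a$ is of order $\sqrt{N/\log N}$.*

*(iii) Under Assumption 2 with $\Lambda_*=\Lambda$, if $L\to\infty$ and $L=o(\sqrt{N/\log N})$, then*
$$\log T(L)\sim\frac{N\Lambda^2}{8L^2}.$$

If $V_0$ is a positive multiple of $V_1$, the critical points do not move and $\Lambda=0$. This is the situation that makes one compartment per mode seem adequate.

For a contrasting example, take $\mathcal X=[-2,2]$ and
$$V_\beta(x)=x^4/4-x^2/2+(1-\beta)x.$$
The base is unimodal and the target has two symmetric modes. A barrier appears at $1/\sqrt3$ and moves to $0$, so
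$$\Lambda_*=\Lambda=\int_0^{1/\sqrt3}\sqrt{1-3z^2}\,dz\approx0.453.$$
No temperature has more than two modes, yet the number of compartments needed is of order $\sqrt{N/\log N}$.

## 4 An exponential lower bound in growing dimension

Proposition 1 relies on the dimension being fixed. In higher dimensions, a moving barrier can cross exponentially many separate channels, and each channel then needs its own compartment.

Let $\mathcal X=\mathbb Z_6\times\{0,1\}^d$. Call $x\in\{0,1\}^d$ odd or even according to the parity of its coordinate sum. Set $\pi_\beta\propto e^{-NU_\beta}$, where

$$
U_\beta(s,x)=v_\beta(s)+2\cdot\mathbf 1[s\in\{1,2,3\},\ x\text{ odd}],
$$
$$
(v_\beta(0),\dots,v_\beta(5))=(0,\ 6-4\beta,\ 3,\ 4\beta,\ 0,\ 8\beta).
$$

This is a tempering path because $U_\beta$ is affine in $\beta$. The Metropolis kernel proposes $s\pm1$ with probability $1/4$ each, and otherwise proposes to flip a uniformly chosen coordinate of $x$.

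**Proposition 2.** *There is a universal constant $C$ such that the following hold for all $d\ge2$ and $N>0$.*

*(a) For each $\beta\in[0,1]$, some partition into two compartments has $\max_iT_\beta(A_i)\le Cd$.*

*(b) Consider ordinary ST on the ladder $\{0,\frac12,1\}$, with joint target proportional to $e^{-NU_\beta(s,x)}$ and equally frequent state and temperature moves. Its relaxation time is at most $Cd$.*

*(c) Every partition into fewer than $2^{d-1}$ compartments has*
$$\max_{\beta\in\{1/2,\,1\}}\ \max_iT_\beta(A_i)\ge\frac{e^N}{12\cdot2^d}.$$

With $N=2d$, every shared partition has either exponentially many compartments or an exponentially slow constrained chain. Rapid mixing of ST therefore does not imply that the partition hypothesis of Woodard et al. (2009a) can be met with polynomial parameters.

## 5 Partitions for Gaussian mixtures with unequal scales

In his Gaussian experiments, Park (2026) assigns each point to the component with the larger density, as an approximation to the gradient-flow partition. We show that the two partitions behave very differently when the scale ratio stays fixed as $d$ grows. This does not conflict with those experiments, in which the $d$-th power of the scale ratio is at most 1000.

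Throughout this section, $q$ is uniform on $\mathcal X=\{x\in\mathbb R^d:|x|\le R\}$, so $\pi_\beta\propto\gamma^\beta$ on $\mathcal X$. Alongside $T_\beta(A)$ we use its diffusion analogue, the Poincaré constant $P_\beta(A)$. This is the least $P$ such that $\operatorname{Var}f\le P\,\mathbb E|\nabla f|^2$ under $\pi_\beta(\cdot\mid A)$ for all smooth $f$ on $\mathbb R^d$.

### 5.1 Gradient-flow basins

Fix $\sigma>1$ and $D>\sqrt{2\log\sigma}$, and let $\gamma$ be the density of

$$
\tfrac12\mathcal N(De_1,\ d^{-1}I_d)+\tfrac12\mathcal N(0,\ \sigma^2d^{-1}I_d).
$$

For large $d$ there is a local maximum near each mean. Let $A_1\subset\mathcal X$ be the gradient-flow basin of the maximum near $De_1$. Let $\mathcal B$ be the open ball on which the narrow component has the larger density.

We allow any kernel of the following form. Draw $\rho$ from the standard normal density $\psi$, apply a volume-preserving involution $(x,\rho)\mapsto(x',\rho')$, and accept $x'$ with probability

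$$
\min\left\{1,\frac{\pi_\beta(x')\psi(\rho')}{\pi_\beta(x)\psi(\rho)}\right\}. \tag{2}
$$

This class includes Gaussian random walk Metropolis and the Metropolis-adjusted Langevin algorithm. It also includes Hamiltonian Monte Carlo with any step size, number of leapfrog steps, and constant mass matrix.

**Proposition 3.** *Let $R$ be fixed and sufficiently large in terms of $D$ and $\sigma$, and put*
$$
\beta^*=\frac{1}{2\log\sigma}\log\left\{1+\frac{2(\sigma^2-1)\log\sigma}{D^2}\right\}.
$$
*Then $0<\beta^*<1$, and there are $\eta,c>0$ such that, uniformly for $|\beta-\beta^*|\le\eta$,*
$$
\lim_{d\to\infty}\frac1d\log\frac{\pi_\beta(A_1\cap\mathcal B)}{\pi_\beta(A_1\setminus\mathcal B)}=(\beta-\beta^*)\log\sigma. \tag{3}
$$
*For these $\beta$ and all large $d$, we have $P_\beta(A_1)\ge e^{cd}$, and $T_\beta(A_1)\ge e^{cd}$ for every kernel of the form (2).*

Gradient trajectories heading for the wide mode are captured when they meet $\mathcal B$. The basin $A_1$ therefore includes the shadow that $\mathcal B$ casts from the origin. At high temperature this shadow holds a second phase of the constrained distribution. By (3), the two phases exchange dominance at $\beta^*$. At some nearby temperature the bottleneck thus splits the compartment into parts of equal probability.

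### 5.2 Density comparison

**Proposition 4.** *Let $\gamma=\sum_{j=1}^mp_j\phi_j$, where $p_j>0$ and the $\phi_j$ are distinct isotropic Gaussian densities with arbitrary means and variances. Suppose that $d\ge m+2$, and let*
$$A_j=\{x\in\mathcal X:p_j\phi_j(x)>p_k\phi_k(x)\text{ for all }k\ne j\}.$$
*Then every nonempty $A_j$ satisfies $P_\beta(A_j)\le64mR^2$ for all $\beta\in[0,1]$.*

These cells cover $\mathcal X$ up to a null set and are generally not convex. In the setting of Proposition 3 the bound is $128R^2$, independently of $d$. Some condition on the dimension is necessary, since for $d=1$ and $m=2$ the wide cell can be disconnected.

## 6 Conclusion

A partition that suits the target need not suit the path leading to it. In fixed dimension, the cost of sharing a partition is controlled by the anomalous saddles. In growing dimension it can be exponential. Propositions 1(c) and 2(a) show that in both settings the obstruction disappears if the partition may change with the temperature, which the general modular MCMC framework permits.

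The results have two limitations. First, the constants in Proposition 1 match only when one separating branch accounts for all of $\Lambda$, and we give no lower bound when $\Lambda>0$ but Assumption 2 fails. Second, we have studied mixing within compartments only. Relaxation time is a worst-case criterion, and the slow regions in Propositions 1 and 2 may have small probability. Conversely, rapid constrained mixing does not ensure that the transition counters are estimated accurately.

## Supplementary material

In S1, the constants $c,C>0$ depend only on $\mathcal X$, $V_0$ and $V_1$, and may change from line to line.

### S1 Proof of Proposition 1

Say that a set $B$ has *depth at most $\delta$ at $\beta$* if any $x,y\in B$ are joined by a path in $B$ on which
$$V_\beta\le\max\{V_\beta(x),V_\beta(y)\}+\delta.$$
The following lemma turns a cover into a partition. Its path estimate is that of Holley and Stroock (1988).

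**Lemma S1.** *Let $B_1,\dots,B_L$ cover $\mathcal X$, and let $N\ge16$. There is a partition into at most $L$ compartments $A_i$ such that $T_\beta(A_i)\le CN^{5d}L^3e^{N\delta}$ whenever $B_i$ has depth at most $\delta$ at $\beta$.*

*Proof.* Tile $\mathcal X$ by the Voronoi cells of a maximal $1/N$-separated subset. There are at most $CN^d$ tiles, each of diameter at most $2/N$ and volume at least $cN^{-d}$. Divide each tile into pieces of equal volume, one for each $B_i$ that meets it. Let $A_i$ be the union of the pieces assigned to $i$. Every piece has volume at least $v=cN^{-d}/L$.

Use the unnormalized density $w=e^{-NV_\beta}$, which varies by a bounded factor on each tile. For pieces $P,P'$ of $A_i$, let $w_P=\inf_Pw$, and let $D(P,P')$ be the Lebesgue average of $\{f(x)-f(y)\}^2$ over $P\times P'$. If the closures of their tiles intersect, their points are within $4/N\le N^{-1/2}$ of each other. Hence

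$$
\mathcal E_{\beta,A_i}(f)\ge cv^2\min(w_P,w_{P'})D(P,P').
$$

Now take any two pieces of $A_i$. The depth condition joins them by a chain of at most $CN^d$ pieces of $A_i$, with consecutive tiles touching, on which $w\ge ce^{-N\delta}\min(w_P,w_{P'})$. The triangle inequality for $\sqrt D$ gives

$$
\min(w_P,w_{P'})D(P,P')\le CN^{2d}v^{-2}e^{N\delta}\mathcal E_{\beta,A_i}(f).
$$

Finally, $\int_{A_i}w\ge v\max(w_P,w_{P'})$, so

$$
\min_a\int_{A_i}(f-a)^2w
=\frac{\iint_{A_i\times A_i}\{f(x)-f(y)\}^2w(x)w(y)\,dx\,dy}{2\int_{A_i}w}
\le\frac Cv\sum_{P,P'}|P||P'|\min(w_P,w_{P'})D(P,P').
$$

Since $\sum|P||P'|\le|\mathcal X|^2$, the last two displays prove the lemma. ∎

**Tools for part (a).** The potentials are definable in the o-minimal structure of restricted analytic functions. We use these standard facts (van den Dries, 1998; Coste, 2000).

- A definable set has finitely many connected components, each path connected. Their number is bounded in any definable family.
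- A definable function of one variable is $C^2$ outside a finite set, and its derivatives are definable.
- *Hardt triviality.* If $H:Z\to\mathbb R$ is continuous and definable, then $\mathbb R$ splits into finitely many points and intervals $J$ such that $H^{-1}(J)$ is definably homeomorphic to a product $J\times F$, with $H$ becoming the first coordinate.
- *Triangulation of functions.* A continuous definable function on a compact definable set is affine on each simplex of some finite triangulation of that set.

**Step 1: descent within energy levels.** Let $Z$ be the definable set of points $x$ that locally minimize $V_0$, not necessarily strictly, on the fiber $\{y\in\mathcal X:H(y)=H(x)\}$.

Every point is joined to $Z$ by a path in its fiber along which $V_0$ does not increase. To see this, triangulate $V_0$ on the fiber, move to the lowest vertex of the current simplex, and follow edges to strictly lower vertices for as long as possible. Moreover, $V_0$ is constant on each component of a fiber of $Z$, because a function on a subset of $\mathbb R^d$ has only countably many local minimum values.

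Hardt triviality gives finitely many disjoint continuous definable curves $\zeta:J\to Z$, with $H(\zeta(e))=e$, that meet every component of every fiber of $Z$. Here $J$ is a point or an open interval. Put

$$s(e)=V_0(\zeta(e)),\qquad b(e)=-s'(e).$$

After finitely many subdivisions, each curve over an open interval is $C^2$ and lies wholly in the interior or wholly in the boundary of $\mathcal X$. We may also assume that $s''$ has constant sign, possibly zero, and that $b$ stays in one of $(-\infty,0)$, $[0,1]$ and $(1,\infty)$.

For a subinterval $J'\subset J$, let $B(\zeta,J')$ consist of the points joined to $\zeta(J')$ by a path in a fiber along which $V_0$ does not increase. These sets cover $\mathcal X$ whenever the chosen subintervals cover each $J$.

On a fiber, $V_\beta-V_0$ is constant. Two points of $B(\zeta,J')$ can therefore be joined within that set by descending to the curve, following it, and ascending. Along the curve, $V_\beta=s(e)+\beta e$. This has two consequences, each valid for all $\beta\in[0,1]$ at once.

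- If $J$ is a point, or $s$ is convex, or $b$ stays outside $[0,1]$, then $B(\zeta,J)$ has depth zero. In the last case $s(e)+\beta e$ is monotone.
- If $s$ exceeds each of its chords over $J'$ by at most $\delta$, then $B(\zeta,J')$ has depth at most $\delta$.

Only the curves with $s''<0$ and $b\in[0,1]$ need to be cut further. Call them *concave*.

**Step 2: the concave curves have total length $\Lambda$.** On a curve over an open interval, $\nabla H\cdot\zeta'=1$.

Suppose that the curve lies in the boundary. Then $\zeta\cdot\zeta'=0$, so $\nabla H$ and $\zeta$ are linearly independent. The Karush–Kuhn–Tucker conditions give $\nabla V_0+a\nabla H=-\lambda\zeta$ for some $a\in\mathbb R$ and $\lambda\ge0$. Taking the inner product with $\zeta'$ shows that $a=b$. Taking it with $\zeta$ and using Assumption 1 shows that $b\notin[0,1]$. Thus every concave curve is interior.

On an interior curve, the same argument gives $\nabla V_{b(e)}(\zeta(e))=0$. Differentiating yields

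$$\nabla^2V_b\,\zeta'=-b'\nabla H.$$

Consequently $\zeta'^\top\nabla^2V_b\,\zeta'=-b'$, and $b'g=1$ wherever the Hessian is invertible. The Hessian is nonnegative on $(\nabla H)^\perp$ by local minimality in the fiber. On a concave curve $b'>0$, so all but finitely many of its points are anomalous saddles.

Conversely, at an anomalous saddle the Hessian is negative on the vector $(\nabla^2V_\beta)^{-1}\nabla H$. It is therefore positive definite on the Hessian-orthogonal complement of that vector, which is $(\nabla H)^\perp$. The saddle is thus an isolated point of its fiber of $Z$, and it lies on one of our curves. If that curve is not a single point, then $b=\beta$ and $b'=1/g>0$ there, so the curve is concave. The single points account for only finitely many $\beta$.

Changing variables from $\beta$ to $e$ now gives

$$
\Lambda=\sum_{\text{concave curves}}\ \int_J\sqrt{-s''(e)}\,de. \tag{4}
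$$

Each integral is at most $\sqrt{|J|}$ by the Cauchy–Schwarz inequality, since $\int_J(-s'')\le1$. Hence $\Lambda<\infty$.

**Step 3: cutting the concave curves.** We use the classical count for polygonal approximation (compare McClure and Vitale, 1975). Remove an interval of length $\eta$ from each end of $J$. On the rest, $-s''$ is uniformly continuous and bounded away from zero. A piece $J'$ there with $\int_{J'}\sqrt{-s''}=\ell$ has chord excess at most

$$|J'|^2\max_{J'}|s''|/8=(1+o(1))\ell^2/8,$$

uniformly as $\ell\to0$.

Each end interval can be cut into at most $2k$ pieces of length at most $\eta/k$, on each of which $s'$ varies by at most $1/k$. Their chord excess is at most $\eta/k^2$, so $k=\lceil\sqrt{\eta/\delta}\,\rceil$ suffices.

Let $\delta\to0$ and then $\eta\to0$. By (4), at most $(\Lambda+o(1))/\sqrt{8\delta}$ sets of depth at most $\delta$ cover $\mathcal X$. If $\Lambda>0$, take $\delta=(1+\epsilon)\Lambda^2/(8L^2)$. The cover then has at most $L$ sets for large $L$. If $\Lambda=0$, there are no concave curves and a fixed finite cover has depth zero. In both cases Lemma S1 proves (a).

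**Proof of (c).** Triangulating $V_\beta$ shows that every point has a nonincreasing path to a component of its set of local minimizers. The points that can reach a given component in this way form a set of depth zero at $\beta$. The number of components is bounded uniformly in $\beta$, so Lemma S1 applies.

**Proof of (b).** Measure distance in $I$ by $\int\sqrt g\,d\beta$, and abbreviate $g(u)=g(z(u),u)$. Fix a small $\theta>0$. Choose a compact subinterval whose length in this metric is $\Lambda'\ge(1-\theta)\Lambda_*$, and place points $b_0<\dots<b_L$ in it at spacing $\Lambda'/L$.

Given a partition, associate with each $b_i$ a compartment that occupies at least a fraction $1/L$ of the volume of
$$\{x\in\mathcal X:|x-z(b_i)|\le1/N\}.$$
Two points $b_i<b_j$ receive the same compartment $A$. Choose $\beta$ between them at distance at least $\ell=(1-\theta)\Lambda'/(2L)$ from each. The admissible $\beta$ include an interval of ordinary length $\kappa/L$, which gives the statement about ladders.

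Since $\nabla V_u(z(u))=0$,

$$
\frac d{du}V_\beta(z(u))=(\beta-u)g(u). \tag{5}
$$

Thus $V_\beta$ decreases strictly along the curve on both sides of $z(\beta)$. Its second derivative along the curve is negative at $z(\beta)$, so the curve enters both local components of $\{V_\beta<h\}$, where $h=V_\beta(z(\beta))$. As the saddle is separating, $z(b_i)$ and $z(b_j)$ lie in different components of $\{V_\beta<h\}$.

Integrate (5) over distance $\ell$ on each side and use the uniform continuity of $g$. For large $L$, both points satisfy $V_\beta\le h-\Delta$, where

$$
\Delta=(1-\theta)\frac{\ell^2}2\ \ge\ (1-\theta)^5\frac{\Lambda_*^2}{8L^2}.
$$

If $N\Delta\le\sup_{\beta,x}|\nabla V_\beta(x)|$, the claim follows from $T_\beta(A)\ge1/2$. Otherwise, the $1/N$-neighborhoods of the two points lie in their respective components. Let $W$ be the intersection of $A$ with the component containing $z(b_i)$. Both $W$ and $A\setminus W$ have unnormalized mass at least $cN^{-d}L^{-1}e^{-N(h-\Delta)}$.

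The segment from $x\in W$ to $y\in A\setminus W$ contains a point where $V_\beta\ge h$. If $|x-y|\le N^{-1/2}$, boundedness of the Hessian gives $\max\{V_\beta(x),V_\beta(y)\}\ge h-C/N$. The flux out of $W$ is therefore at most $Ce^{-Nh}$. By (1),
$$T_\beta(A)\ge cN^{-d}L^{-1}e^{N\Delta}.$$
Choosing $\theta$ with $(1-\theta)^5\ge1-\epsilon$ completes the proof. ∎

### S2 Proof of Proposition 2

**(a) and (b).** Keep $x$ fixed. The moves $1\to0$, $5\to0$ and $3\to4$ of the coordinate $s$ never increase $U_\beta$. The same holds for $2\to3$ when $\beta\le3/4$, and for $2\to1$ when $\beta>3/4$. Accordingly, partition the values of $s$ as $\{5,0,1\},\{2,3,4\}$ in the first case and as $\{5,0,1,2\},\{3,4\}$ in the second. Within its compartment, every state descends in at most two moves to a root layer, $s=0$ or $s=4$, on which $U_\beta=0$.

For ordinary ST, continue each path by lowering $\beta$ to zero and, if necessary, moving $4\to5\to0$. The potential stays zero along this continuation. Every state then reaches the root layer $\beta=0$, $s=0$ in at most six moves.

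In both cases, $x$ is fixed along each path and the unnormalized density $w\le1$ is nondecreasing. Each edge has proposal probability at least $1/8$ and is used by at most 18 paths. Write $f_0(x)$ for the value of $f$ on the root layer, and $\mathcal E$ for the relevant Dirichlet form. The Cauchy–Schwarz inequality gives

$$
\sum w\,(f-a)^2\le C\mathcal E(f)+C\sum_x\{f_0(x)-a\}^2.
$$

Take $a$ to be the mean of $f_0$. The Poincaré inequality on the hypercube bounds the last sum by $Cd\,\mathcal E(f)$.

**(c).** Suppose that $T_\beta(A)<e^N/(12\cdot2^d)$ for both $\beta=1/2$ and $\beta=1$. At these levels $U_\beta$ is integer valued.

We claim that any $y,y'\in A$ are connected within $A\cap\{U_\beta\le h\}$, where $h=\max\{U_\beta(y),U_\beta(y')\}$. If not, let $W$ be the component of $y$ in that set. Both $W$ and $A\setminus W$ have mass at least $e^{-Nh}$. Every move from $W$ to $A\setminus W$ ends at potential at least $h+1$, so by reversibility the flux is at most $6\cdot2^de^{-N(h+1)}$. This contradicts (1).

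Now suppose that $A$ contains $(2,x)$ and $(2,x')$ for distinct even $x$ and $x'$. We have

$$v_{1/2}=(0,4,3,2,0,4),\qquad v_1=(0,2,3,4,0,8).$$

At both levels, a path of potential at most 3 cannot change $x$ while $s\in\{1,2,3\}$. The claim at $\beta=1/2$ therefore forces $(4,x)\in A$, and the claim at $\beta=1$ forces $(0,x)\in A$. These two states have potential zero but are not connected within $\{U_1\le0\}$, which contradicts the claim. Hence $A$ contains at most one of the $2^{d-1}$ states $(2,x)$ with $x$ even. ∎

### S3 Proof of Proposition 3

Write $\gamma\propto e^{-dE_1}+e^{-dE_2}$, where

$$
E_1(x)=\tfrac12|x-De_1|^2,\qquad E_2(x)=\frac{|x|^2}{2\sigma^2}+\log\sigma.
$$

Put $E=\min(E_1,E_2)$, $u=2\log\sigma$ and $k=(\sigma^2-1)/D^2$, so that $\beta^*=u^{-1}\log(1+ku)$.

**Step 1: geometry.** The ball $\mathcal B=\{E_1<E_2\}$ has center $D\sigma^2(\sigma^2-1)^{-1}e_1$. It contains $De_1$, and its closure misses the origin because $D^2>u$. Let $\mathcal C$ be the closed cone with apex at the origin circumscribed about $\mathcal B$. Its tangent length $t_0$ and half-angle $\alpha$ satisfy

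$$
t_0^2=\frac{\sigma^2(D^2-u)}{\sigma^2-1},\qquad\sigma^2\sin^2\alpha=1+ku. \tag{6}
$$

Let $\mathcal S=\{\lambda x:x\in\mathcal B,\ \lambda\ge1\}$ be the ball together with its shadow. None of these sets depends on $d$ in the coordinates $z=x_1$ and $r=|(x_2,\dots,x_d)|$.

**Step 2: the basin.** We claim that, in these coordinates and for large $d$, the basin contains any given compact subset of $\mathcal S$ and avoids any given compact set disjoint from $\mathcal C$.

After rescaling time, the gradient flow is

$$
\dot x=-p(x)(x-De_1)-\{1-p(x)\}x/\sigma^2,\qquad p=\frac1{1+e^{d(E_1-E_2)}}.
$$

It preserves each plane through the axis, so we may work in $\mathbb R^2$. The vector field converges in $C^1$ to $-(x-De_1)$ on compact subsets of $\mathcal B$, and to $-x/\sigma^2$ on compact sets disjoint from $\overline{\mathcal B}$. Hence each mean has a fixed neighborhood that is attracted to a single local maximum.

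The segment from $x\in\mathcal B$ to $De_1$ lies in $\mathcal B$. The segment from $x\notin\mathcal C$ to the origin misses $\overline{\mathcal B}$. Continuous dependence on the vector field settles both cases, uniformly near $x$.

If $x\in\mathcal S\setminus\mathcal B$, the segment from $x$ to the origin first meets $\partial\mathcal B$ transversally, at a point $y$. Both limiting vector fields point strictly into $\mathcal B$ at $y$. Near $y$, every convex combination of them has bounded speed and decreases $E_1-E_2$ at a rate bounded away from zero. Trajectories starting near $x$ thus come close to $y$ and then reach a fixed compact subset of $\mathcal B$. Compactness completes the proof of the claim.

**Step 3: two phases.** The volume element is proportional to $r^{d-2}\,dz\,dr$, and $\gamma$ is within a factor of two of a constant times $e^{-dE}$. Laplace's method therefore applies with the rate functions
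$$F_j=\beta E_j-\log r,$$
where $j=1$ on $\mathcal B$ and $j=2$ elsewhere.

The unique minimizer of $F_1$ is $(z,r)=(D,\beta^{-1/2})$. In polar coordinates, the unique minimizer of $F_2$ on $\mathcal C$ has angle $\alpha$ and radius $\sigma\beta^{-1/2}$. The first point lies in $\mathcal B$, and the second has radius greater than $t_0$, provided that

$$
D^2-u<\frac{\sigma^2-1}\beta<D^2+\sigma^2u. \tag{7}
$$

The second point then belongs to $\overline{\mathcal S}\setminus\overline{\mathcal B}$.

The inequalities $y/(1+y)<\log(1+y)<y$ give
$$D^2<\frac{\sigma^2-1}{\beta^*}<D^2+(\sigma^2-1)u.$$
Also $\beta^*<1$, since $ku<\sigma^2-1$. Thus (7) holds on a compact neighborhood $I_0\subset(0,1)$ of $\beta^*$. Take $R$ large enough that both minimizers are interior to $\mathcal X$ for all $\beta\in I_0$.

By Step 2, the masses of $A_1\cap\mathcal B$ and $A_1\setminus\mathcal B$ have exponential rates $\min F_1$ and $\min_{\mathcal C}F_2$, uniformly on $I_0$. By (6),

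$$
\min_{\mathcal C}F_2-\min F_1=\beta\log\sigma-\log(\sigma\sin\alpha)=(\beta-\beta^*)\log\sigma.
$$

This proves (3).

Let $\nu=\pi_\beta(\cdot\mid A_1)$. The energies $E$ at the two minimizers are $1/(2\beta)$ and $1/(2\beta)+\log\sigma$. Since the minimizers are unique, for each $\epsilon>0$ we have

$$
\left|E(x)-\frac1{2\beta}-\mathbf 1[x\notin\mathcal B]\log\sigma\right|\le\epsilon \tag{8}
$$

outside a set of exponentially small $\nu$-probability, uniformly on $I_0$.

**Step 4: the bottleneck.** Under $\nu$, the flux out of $A_1\cap\mathcal B$ is

$$
\int\mathbf 1[x\in\mathcal B,\ x'\notin\mathcal B]\,\min\{\nu(x)\psi(\rho),\ \nu(x')\psi(\rho')\}\,dx\,d\rho.
$$

Call $(x,\rho)$ typical if (8) holds and $\big||\rho|^2/(2d)-1/2\big|\le\epsilon$. Atypical $(x,\rho)$ contribute an exponentially small amount. So do atypical $(x',\rho')$, because the involution preserves volume. When both pairs are typical, the ratio in (2) is at most

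$$2\exp[-d\{\beta(\log\sigma-2\epsilon)-2\epsilon\}].$$

Fix $\epsilon$ small. For large $d$, the flux is then at most $e^{-3cd}$, with $c>0$ independent of the kernel and of $\beta\in I_0$. Decrease $c$ if needed so that (8) also fails with probability at most $e^{-3cd}$.

By (3), we can choose $\eta$ so that both phases have $\nu$-probability at least $e^{-cd}$ whenever $|\beta-\beta^*|\le\eta$. Inequality (1) now gives $T_\beta(A_1)\ge e^{cd}$ for large $d$.

For the Poincaré constant, use the smooth function $\tilde E=-d^{-1}\log(e^{-dE_1}+e^{-dE_2})$. It is within $(\log2)/d$ of $E$, and its gradient is bounded on $\mathcal X$ independently of $d$. Compose it with a smooth step between the two energy ranges in (8). The resulting function has variance at least a constant times $e^{-cd}$ and mean squared gradient $O(e^{-3cd})$. Hence $P_\beta(A_1)\ge e^{cd}$ for large $d$. ∎

### S4 Proof of Proposition 4

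Let $\nu\propto\phi_j^\beta\mathbf 1_{A_j}$. On $A_j$, the ratio $\gamma^\beta/(p_j\phi_j)^\beta$ lies in $[1,m]$. It therefore suffices to bound the Poincaré constant of $\nu$ by $64R^2$.

**Step 1: lifting.** Choose an $m$-dimensional subspace containing the means. Write $x=(z,r\omega)$, where $z$ is the projection onto this subspace, $r\ge0$, and $\omega\in S^{d-m-1}$. Under $\nu$, the direction $\omega$ is uniform and independent of $(z,r)$.

Put $t=|z|^2+r^2$. This is the lifting used for Möbius diagrams by Boissonnat and Karavelas (2003). Each $\log\phi_k$ is affine in $(z,t)$, so $A_j$ corresponds to a convex subset of $\{|z|^2\le t\le R^2\}$. On this subset, the density of $(z,t)$ is proportional to

$$
(t-|z|^2)^{(d-m-2)/2}\exp\{\text{an affine function of }(z,t)\}.
$$

It is log-concave because $d\ge m+2$.

**Step 2: isoperimetry in $(z,r)$.** Let $S_1$ and $S_2$ be open subsets of the interior of the support, at Euclidean distance at least $\eta>0$ in the coordinates $(z,r)$. Let $S_3$ be the rest of the closed support. We claim that

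$$
\nu(S_3)\ge\frac\eta{4R}\min\{\nu(S_1),\nu(S_2)\}. \tag{9}
$$

We use the localization lemma of Lovász and Simonovits (1993). It states that if two lower semicontinuous integrable functions on $\mathbb R^n$ have positive integrals, then both have positive integrals along some segment, with weight $l^{n-1}$ for a nonnegative affine function $l$. Apply it in the coordinates $(z,t)$ to the density multiplied by $\eta(4R)^{-1}\mathbf 1_{S_i}-\mathbf 1_{S_3}$, for $i=1,2$. This reduces (9) to the case of a log-concave density on a segment.

In the coordinates $(z,r)$, such a segment is either vertical or an arc of a semicircle centered on $\{r=0\}$. Its chord has length at most $2R$, so its own length is at most $4R$. If $a$ is an affine parameter on the segment, the element of arc length is a constant times $da/r$. The density with respect to arc length is thus proportional to $r$ times a log-concave function of $a$. Since $r$ is concave in $a$, this density is unimodal.

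Its superlevel sets are nested intervals. Let $\lambda$ be the supremum of the levels whose interval meets both $S_1$ and $S_2$, with $\lambda=0$ if there is no such level. Each interval below level $\lambda$ contains length at least $\eta$ of $S_3$, so $S_3$ has mass at least $\eta\lambda$. By nestedness, one of $S_1,S_2$ misses every interval above level $\lambda$, and its mass is at most $4R\lambda$. This proves (9).

The Cheeger constant of the law of $(z,r)$ is therefore at least $1/(4R)$. By Cheeger's inequality, its Poincaré constant is at most $4(4R)^2=64R^2$.

**Step 3: the angular variable.** Let $\bar f(z,r)$ be the average of $f$ over $\omega$. A sphere of dimension $d-m-1\ge1$ and radius $r$ has Poincaré constant $r^2/(d-m-1)\le R^2$. Writing $\nabla_{\mathrm{ang}}$ for the gradient along this sphere, we obtain

$$
\operatorname{Var}_\nu f=\operatorname{Var}_\nu\bar f+\mathbb E_\nu\operatorname{Var}(f\mid z,r)
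\le64R^2\,\mathbb E_\nu|\nabla_{z,r}f|^2+R^2\,\mathbb E_\nu|\nabla_{\mathrm{ang}}f|^2
\le64R^2\,\mathbb E_\nu|\nabla f|^2.\qquad∎
$$
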